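# Mixtures of Mallows models from top-$t$ lists: the list length needed for identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ Mallows models on $n$ items, with arbitrary unknown centers, dispersions and weights, when each voter reveals only the first $t$ items of a ranking. We show that the smallest length that identifies every such mixture is $\Theta(\log k+k/n)$, for all large $n$ and $2\le k\le n^2/5$. No length suffices once $k>n^2/4$. The best bound that followed from earlier work was $O(k^2)$, and it required order $k^2$ items. When $k\gg n\log n$ we also find the leading constant, which is set by mixtures whose components share one center. When $n\ge16k^3$, we place the threshold between $\lfloor\log_2k\rfloor+1$ and $4\lfloor\log_2k\rfloor+5$, and we give a learning algorithm that uses lists of the latter length.

## 1 INTRODUCTION

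Preference data seldom come as complete rankings. Ballots, college applications and surveys ask for a few favorite items, in order. Such a record is a top-$t$ list.

The Mallows model (MM) [9] describes a homogeneous group of voters by a central ranking and a dispersion. A population made of several groups is described by a mixture of MMs, and these mixtures are routinely fitted to top-$t$ lists [3, 11]. The fitted groups can be interpreted only if no other mixture produces the same distribution of lists. The known guarantees for general mixtures, however, assume complete rankings.

**Real world motivation** A survey is to be run on $n$ items, in a population with at most $k$ groups. The groups may differ in their preferred order, in their consistency, or in both. How many items must each respondent list so that, with enough respondents, the answers determine the size, the dispersion and the *entire* central ranking of every group? We call this number $t^*(n,k)$.

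**Our contributions**

- We prove that $t^*(n,k)=\Theta(\log k+k/n)$ for all large $n$ and $2\le k\le n^2/5$. The result needs no separation or genericity assumption.
  - The term $\log k$ is the cost of telling centers apart, even when all dispersions are different and unknown.
  - The term $k/n$ is the cost of telling apart components with the same center. When it dominates, we determine $t^*$ up to a factor $1+o(1)$.
- For $n\ge16k^3$ we prove the explicit bounds $\lfloor\log_2k\rfloor+1\le t^*\le4\lfloor\log_2k\rfloor+5$.
- In that range we learn all the parameters from lists of length $4\lfloor\log_2k\rfloor+5$. For fixed $k$, the cost is polynomial in the inverse accuracy and in the inverse of the smallest probability that an item is listed first.

**Related work**

For complete rankings, Awasthi et al. [1] learn mixtures of two MMs, starting from the frequencies of the first three items. Identifiability under a common dispersion is shown in [4] and also follows from a determinant of Zagier [14]. Liu and Moitra [8] allow arbitrary dispersions when $n\ge10k^2$. Conditioning on the set of listed items converts their result into $t^*=O(k^2)$ when $n$ is at least of order $k^2$. We know of no better bound that follows from published work.

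Mao and Wu [10] show that groups of $\lfloor\log_2k\rfloor+1$ pairwise comparisons identify a *noiseless* mixture of $k$ rankings. Their algorithm for MMs uses complete rankings and a common known dispersion. De et al. [6] use marginals of logarithmic order under other noise models, again with a common noise level.

For top-$t$ lists, Collas and Irurozki [5] treat two MMs with the same center. We use their term *concentric* for components that share a center. Zhao and Xia [15] show that mixtures of $k$ Plackett–Luce models on sufficiently many items are not identifiable when $t\le2k-2$. With many items, Mallows mixtures thus need exponentially shorter lists than Plackett–Luce mixtures.

Section 2 fixes notation and Section 3 develops the tools. Section 4 contains the main results, Section 5 works through an example, and Section 6 concludes. Proofs are in the appendix.

## 2 PRELIMINARIES

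A *list* $u=(u_1,\dots,u_t)$ is a sequence of distinct items of $\{1,\dots,n\}$, and a *ranking* is a list of all the items. For a ranking $\pi$, we write $\bar\pi$ for its reversal, $\pi|_S$ for its restriction to a set $S$, and $\pi\setminus u$ for the ranking left after deleting the items of $u$. We set $\mathrm{sg}_\pi(a,b)=1$ if $\pi$ places $a$ before $b$, and $\mathrm{sg}_\pi(a,b)=-1$ otherwise.

Let $V_j$ count the items outside $\{u_1,\dots,u_j\}$ that $\pi$ places before $u_j$, and let $d(u,\pi)=V_1+\dots+V_t$. For a complete ranking $u$ this is the Kendall distance. The MM with center $\pi$ and dispersion $\phi\in(0,1)$ gives a ranking $\sigma$ probability proportional to $\phi^{d(\sigma,\pi)}$. The probability that the ranking begins with $u$ is

$$
P_{\pi,\phi}(u)=\frac{\phi^{d(u,\pi)}}{Z_{n,t}(\phi)},\qquad Z_{n,t}(\phi)=\prod_{j=1}^t(1+\phi+\dots+\phi^{n-j}). \tag{1}
$$

See [7] and [5, Lemma 1]. Three facts follow from the definitions and (1).

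- **(F1)** The map $u\mapsto(V_1,\dots,V_t)$ is a bijection onto $\prod_{j\le t}\{0,\dots,n-j\}$, and $\pi$ places $u_j$ before $u_{j+1}$ exactly when $V_j\le V_{j+1}$. Thus $d(u,\pi)$ takes every integer value from $0$ to
$$D(n,t)=\sum_{j=1}^t(n-j).$$
- **(F2)** For a concatenation $uv$, we have $P_{\pi,\phi}(uv)=P_{\pi,\phi}(u)\,P_{\pi\setminus u,\phi}(v)$.
- **(F3)** Replacing adjacent entries $a,b$ of $u$ by $b,a$ adds $\mathrm{sg}_\pi(a,b)$ to $d(u,\pi)$.

Equation (1) also makes sense for $\phi>1$, and $P_{\pi,\phi}=P_{\bar\pi,1/\phi}$. We regard $(\pi,\phi)$ and $(\bar\pi,1/\phi)$ as two *names* of one *component*. We use the name with $\phi<1$ unless we say otherwise. A *mixture* assigns positive weights, summing to one, to distinct components.

**Definition 1.** $t^*(n,k)$ is the least $t\le n-1$ such that any two different mixtures with at most $k$ components have different distributions of top-$t$ lists. If there is no such $t$, then $t^*(n,k)=\infty$.

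## 3 PROBING TOP-$t$ LISTS UNDER THE MALLOWS MODEL

A *signed mixture* $f$ is a finite formal linear combination of components. Its number of nonzero coefficients is $|f|$, and $P_f(u)$ is the corresponding combination of the probabilities (1). We call $f$ *$t$-null* if $P_f(u)=0$ for every list of length $t$. Summing over the last entries shows that $P_f$ then vanishes on shorter lists too. To prove $t^*\le t$, it suffices to show that no nonzero $f$ with $|f|\le2k$ is $t$-null.

We will spend the first entries of a list on simplifying $f$. Let $\partial_u$ be the linear map

$$\partial_u(\pi,\phi)=P_{\pi,\phi}(u)\cdot(\pi\setminus u,\phi),$$

where the remaining items are renumbered $1,2,\dots$ in increasing order. A *probe of $f$ of length $\ell$* is a linear combination of the $\partial_uf$ over lists $u$ of length $\ell$. The renumbering lets us combine lists that use different items.

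**Lemma 2.** A probe of a probe of $f$ is a probe of $f$, and the lengths add. If $f$ is $t$-null, every probe of length $\ell\le t$ is $(t-\ell)$-null.

Liu and Moitra [8] cancel a component by weighting the two orders of a pair of items, with weights that depend on its dispersion. Two pairs together cancel components of every dispersion at once. For a quadruple $Q=(a,b,c,e)$ of distinct items, define

$$\chi_Q(\pi)=\mathrm{sg}_\pi(a,b)\,\mathrm{sg}_\pi(c,e),\qquad T_Q^{+}=\partial_{abce}-\partial_{baec},\qquad T_Q^{-}=\partial_{abec}-\partial_{bace}.$$

**Lemma 3.** $T_Q^{\pm}$ maps $(\pi,\phi)$ to a multiple of $(\pi\setminus Q,\phi)$. The multiple is nonzero exactly when $\chi_Q(\pi)=\pm1$.

The next lemma is the halving argument of Wigderson and Yehudayoff [13]. Versions for rankings appear in [6, 10].

**Lemma 4.** Every nonempty set of at most $K$ rankings has a *witness*: a member $\rho$ and a set $S$ of at most $2\lfloor\log_2K\rfloor$ items such that no other member agrees with $\rho$ on $S$.

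Zagier [14] showed that the matrix $(x^{d(\tau,\pi)})_{\tau,\pi}$ is invertible for $0<x<1$. We need a bound on the degree of its inverse. The recursion that gives it goes back to [2, 12], and we include a proof. Let

$$W_s(x)=\prod_{j=2}^s\big(1-x^{j(j-1)}\big)^{s-j+1}.$$

**Lemma 5.** For each ranking $\rho$ of $s$ items there are integer polynomials $\gamma_\tau$ of degree at most $s^4$, indexed by the rankings $\tau$ of these items, such that for every ranking $\pi$ of them,

$$\sum_\tau\gamma_\tau(x)\,x^{d(\tau,\pi)}=W_s(x)\,\mathbb 1[\pi=\rho].$$

If all components have one dispersion $\phi$, Lemmas 4 and 5 already give a probe that isolates a component. In general a probe cannot use the coefficients $\gamma_\tau(\phi)$, because they differ from one component to another. Section 4.2 removes this obstacle.

## 4 IDENTIFIABILITY OF ARBITRARY MIXTURES

### 4.1 Two obstructions

Let $t_c(n,k)$ be the least $t\le n-1$ with $D(n,t)\ge2k-1$, or $\infty$ if there is none. The lower bounds adapt two known constructions: parities of disjoint swaps [8, 10], and moment matching among concentric components.

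**Theorem 6.** We have $t^*(n,k)\ge t_c(n,k)$. In particular, $t^*(n,k)=\infty$ when $n\ge2$ and $k>n^2/4$. If $n\ge2\lfloor\log_2k\rfloor+2$, then also $t^*(n,k)\ge\lfloor\log_2k\rfloor+1$.

### 4.2 Reducing any mixture to a concentric one

We now show that these obstructions determine the order of $t^*$. Throughout, $K\ge2$ bounds the size of a signed mixture and $\lambda=\lfloor\log_2K\rfloor$. The first step brings all the centers close to one ranking.

**Definition 7.** A ranking is *$L$-aligned* if it becomes increasing after at most $L$ items, called *displaced*, are removed. A signed mixture on more than $2L+1$ items is $L$-aligned if each component has a name $(\pi,\phi)$ in which $\pi$ is $L$-aligned.

This name is unique, and we always use it for aligned signed mixtures, even if $\phi>1$. Probes that leave more than $2L+1$ items preserve alignment and create no new dispersions.

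**Lemma 8.** Let $f\ne0$ be a signed mixture on $n\ge40\lambda$ items with $|f|\le K$. Some probe of $f$ of length at most $4\lambda$ is nonzero, has at most $K$ components, and is $16\lambda$-aligned after the items are renamed.

The second step is the main one. For a polynomial $q$ and an aligned signed mixture $h$, let $q\cdot h$ be obtained by multiplying the coefficient of each component $(\pi,\phi)$ by $q(\phi)$. Short probes can carry out this multiplication for polynomials of large degree.

**Lemma 9.** Let $n$ exceed an absolute constant, let $K\le n^2$, and put $L=16\lambda$ and $\ell=2L+2+\lceil Kn^{-3/2}\rceil$. Let $f\ne0$ be $L$-aligned, with $|f|\le K$, on between $3n/4$ and $n$ items. Then there are an integer $\ell'\le9\ell$ and an $L$-aligned $h\ne0$ such that:

1. $|h|\le(L+1)K$, and $h$ has at most $K$ distinct dispersions;
2. $q\cdot h$ is a probe of $f$ of length $\ell'$ for every polynomial $q$ of degree at most $\sqrt n$.

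Lemma 5 can now be applied to all dispersions simultaneously. It leaves a concentric signed mixture, which the rest of the list resolves.

**Theorem 10.** There is an absolute constant $C$ with the following property. If $K\ge2$, $t\le n-1$ and

$$D(n,t)\ \ge\ K+C\big(n\log_2K+K/\sqrt n\big),$$

then the top-$t$ distributions of any $K$ distinct components are linearly independent.

**Corollary 11.** For all sufficiently large $n$ and all $2\le k\le n^2/5$,

$$\max\{\lfloor\log_2k\rfloor+1,\ t_c\}\ \le\ t^*(n,k)\ \le\ t_c+O\big(\log k+kn^{-3/2}\big).$$

Hence $t^*(n,k)=\Theta(\log k+k/n)$. If moreover $k/(n\log n)\to\infty$, then

$$t^*(n,k)=(1+o(1))\big(n-\sqrt{n^2-4k}\big).$$

### 4.3 Learning the parameters when there are many items

With many items, a direct construction gives small constants and quantitative bounds. Call a component *$p$-visible* if it lists each item first with probability at least $p$.

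**Lemma 12.** Let $n\ge2K^3$. Every nonempty set of at most $K$ components has a member $z$ with the following property. There are a set $T$ of at most $4\lambda+K$ items, a length $t_0\le4\lambda+1$, and a function $g$ on the lists of length $t_0$ with entries in $T$, such that $\sum_u|g(u)|=1$ and:

1. for every other member $y$ and every $b\notin T$, we have $\sum_ug(u)P_y(u)=\sum_ug(u)P_y(ub)=0$;
2. $\alpha=\sum_ug(u)P_z(u)$ is positive, and for $b\notin T$ the ratio $\beta_b=P_z(ub)/P_z(u)$ is the same for all $u$ with $g(u)\ne0$;
3. if all members are $p$-visible, and their dispersions are at most $1-\Delta$ and pairwise either equal or at least $\Delta$ apart, then $\alpha\ge(p\Delta)^A$, where $A$ depends only on $K$.

Parts 1 and 2 rule out every linear dependence among at most $K$ components. Taking $K=2k$ and using Theorem 6 gives the next bound.

**Corollary 13.** If $n\ge16k^3$, then $\lfloor\log_2k\rfloor+1\le t^*(n,k)\le4\lfloor\log_2k\rfloor+5$.

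Call a mixture *$(p,\epsilon)$-regular* if its components are $p$-visible, its weights are at least $\epsilon$, its dispersions are at most $1-\epsilon$, and its concentric components have dispersions at least $\epsilon$ apart.

**Theorem 14.** Let $k\ge2$, $n\ge16k^3$ and $t=4\lfloor\log_2k\rfloor+5$. There is an algorithm that receives $k,p,\epsilon,\delta$ and independent top-$t$ lists from a $(p,\epsilon)$-regular mixture with at most $k$ components. With probability at least $1-\delta$, it returns all the centers exactly, and their weights and dispersions to within $\epsilon$. It uses $(p\epsilon)^{-O_k(1)}\log(2/\delta)$ lists and arithmetic operations.

The cost is polynomial in $n$ and $1/\epsilon$ when every dispersion satisfies $1-\phi=O(\log n/n)$. Some visibility condition is needed even for one MM. A list contains one of the last two items of the center with probability at most $2t\phi^{n-t-1}$, and the other lists carry no information on the order of those two items.

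## 5 A WORKED EXAMPLE

Components with different centers and different dispersions can cancel exactly, so the dispersions cannot be treated one at a time. On four items, consider

$$f=\tfrac{16}{17}\,(1234,\tfrac12)+\tfrac1{17}\,(4321,\tfrac12),\qquad f'=\tfrac23\,(1342,\tfrac14)+\tfrac13\,(2431,\tfrac14).$$

These mixtures share no center and no dispersion. Yet under both, the first item has distribution $(129,66,36,24)/255$.

Lemma 3 separates them. For $Q=(1,4,2,3)$, both centers of $f$ have $\chi_Q=1$ and both centers of $f'$ have $\chi_Q=-1$. The difference $P(1423)-P(4132)$ equals $4/119$ under $f$. It equals $0$ under $f'$, and would do so for any weights and dispersions on those two centers.

## 6 CONCLUSIONS

We have determined the order of the list length that identifies every mixture of $k$ Mallows models. Logarithmic length suffices when $k=O(n\log n)$. For larger $k$, concentric mixtures are asymptotically the worst case.

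Two questions remain. For $n\ge16k^3$, we only know that the constant in front of $\log_2k$ lies between 1 and 4. The exponent in Theorem 14 grows quickly with $k$, and its best value is unknown.

## References

[1] P. Awasthi, A. Blum, O. Sheffet and A. Vijayaraghavan. Learning mixtures of ranking models. *NIPS*, 2014.

[2] M. Bożejko and R. Speicher. Completely positive maps on Coxeter groups, deformed commutation relations, and operator spaces. *Mathematische Annalen*, 1994.

[3] L. Busse, P. Orbanz and J. Buhmann. Cluster analysis of heterogeneous rank data. *ICML*, 2007.

[4] F. Chierichetti, A. Dasgupta, R. Kumar and S. Lattanzi. On learning mixture models for permutations. *ITCS*, 2015.

[5] F. Collas and E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. arXiv:2010.14260.

[6] A. De, R. O'Donnell and R. Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216.

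[7] M. Fligner and J. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society B*, 1986.

[8] A. Liu and A. Moitra. Efficiently learning mixtures of Mallows models. *FOCS*, 2018.

[9] C. Mallows. Non-null ranking models. I. *Biometrika*, 1957.

[10] C. Mao and Y. Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. *Annals of Statistics*, 2022.

[11] M. Meilă and H. Chen. Dirichlet process mixtures of generalized Mallows models. *UAI*, 2010.

[12] S. Meljanac and D. Svrtan. Study of Gram matrices in Fock representation of multiparametric canonical commutation relations, extended Zagier's conjecture, hyperplane arrangements and quantum groups. *Mathematical Communications*, 1996.

[13] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

[14] D. Zagier. Realizability of a model in infinite statistics. *Communications in Mathematical Physics*, 1992.

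[15] Z. Zhao and L. Xia. Learning mixtures of Plackett-Luce models from structured partial orders. *NeurIPS*, 2019.

# Appendix

## A Proofs of Lemmas 2, 3 and 4

**Lemma 2.** Let $v$ be a list of renumbered items, and let $v_u$ be the same list in the numbering used before $u$ was deleted. By (F2), $\partial_v\partial_uf=\partial_{uv_u}f$ and $P_{\partial_uf}(v)=P_f(uv_u)$. Both claims follow by linearity. ∎

**Lemma 3.** The two lists in $T_Q^\pm$ delete the same items. By (F3), their distances to $\pi$ differ by $\mathrm{sg}_\pi(a,b)\pm\mathrm{sg}_\pi(c,e)$. Since $\phi\ne1$, their probabilities differ exactly when this number is nonzero. ∎

**Lemma 4.** While at least two rankings remain, choose a pair of items on which they do not all agree. Add the pair to $S$, and keep the smaller of the two classes that it defines. After at most $\lfloor\log_2K\rfloor$ steps, one ranking $\rho$ remains. ∎

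## B Proof of Lemma 5

We show by induction that

$$\mathbb 1[\pi=\rho]=\sum_\tau r_\tau(x)\,x^{d(\tau,\pi)}$$

for rational functions $r_\tau$ that stay bounded as $x\to\infty$ and for which $W_sr_\tau$ is an integer polynomial. This suffices, because then $\gamma_\tau=W_sr_\tau$ has degree at most $\deg W_s\le s^4$. The case $s\le1$ is immediate.

For $U\subseteq\{1,\dots,s-1\}$, cut $\rho$ into blocks after the positions in $U$, and put

$$F_U(\pi)=x^{d(\rho,\pi)}\,\mathbb 1[\pi\text{ agrees with }\rho\text{ on every block}].$$

Suppose $U\ne\emptyset$. If $\tau$ lists the blocks in order, each arranged arbitrarily, then $d(\tau,\pi)$ is the sum of the distances within the blocks and the number of disagreements between blocks. The latter does not depend on the arrangements, and it equals $d(\rho,\pi)$ when the indicator is 1. Multiplying the identities for the blocks therefore writes $F_U$ as a combination of the $x^{d(\tau,\pi)}$.

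The coefficients of this combination are bounded at infinity. Put $N=\binom s2$. The polynomial $W_s$ has one factor for each interval of at least two positions, and the intervals inside the blocks are distinct and proper. So $W_s/(1-x^{2N})$ is a common denominator of the coefficients.

The indicator in $F_U$ is 1 exactly when $U$ contains every $i$ such that $\pi$ places $\rho_{i+1}$ before $\rho_i$. Inclusion–exclusion gives

$$\sum_U(-1)^{|U|}F_U=(-1)^{s-1}x^N\,\mathbb 1[\pi=\bar\rho].$$

Since $F_\emptyset=\mathbb 1[\pi=\rho]$, we obtain

$$E_\rho:=-\sum_{U\ne\emptyset}(-1)^{|U|}F_U=\mathbb 1[\pi=\rho]+(-1)^sx^N\,\mathbb 1[\pi=\bar\rho].$$

Hence $\mathbb 1[\pi=\rho]=\big(E_\rho-(-1)^sx^NE_{\bar\rho}\big)/(1-x^{2N})$, whose coefficients have both required properties. ∎

## C Proof of Theorem 6

Suppose $D=D(n,t)\le2k-2$. Fix a center $\pi$ and dispersions $\phi_1<\dots<\phi_{D+2}$. The divided-difference coefficients $c_i=\prod_{j\ne i}(\phi_i-\phi_j)^{-1}$ alternate in sign, and $\sum_ic_i\phi_i^m=0$ for $0\le m\le D$. By (1),

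$$\sum_ic_i\,Z_{n,t}(\phi_i)\,P_{\pi,\phi_i}(u)=0$$

for every list of length $t$. Summing over $u$ shows that the positive and negative terms have equal total weight. After normalization, they are two different mixtures with at most $k$ components and the same top-$t$ distribution. Thus $t^*\ge t_c$. If $n\ge2$ and $k>n^2/4$, then $D(n,n-1)=\binom n2<2k-1$, so $t_c=\infty$.

Now let $r=\lfloor\log_2k\rfloor+1$. For $U\subseteq\{1,\dots,r\}$, let $\pi_U$ be the identity ranking with items $2j-1$ and $2j$ exchanged for each $j\in U$. Fix $\phi$, and take the uniform mixtures of the $(\pi_U,\phi)$ over even and over odd $|U|$. Each has $2^{r-1}\le k$ components. A list of length less than $r$ misses both items of some pair $j$. Toggling $j$ in $U$ preserves the probability of that list and exchanges the two mixtures, so they give it the same probability. ∎

## D Proof of Lemma 8

Suppose two centers $\pi,\pi'$ of $f$ have different values of $\chi_Q$ on $4\lambda+1$ disjoint quadruples. Let $\mathcal A$ be the set of centers of $f$ that have the same values as $\pi$ on all these quadruples, and let $(\rho,S)$ be a witness for $\mathcal A$. Define $(\rho',S')$ from $\pi'$ in the same way. Since $|S\cup S'|\le4\lambda$, one of the quadruples, say $Q$, avoids $S\cup S'$.

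Let $\sigma$ be a center of $f$ with $\chi_Q(\sigma)=\chi_Q(\rho)$ and $\sigma\setminus Q=\rho\setminus Q$. It agrees with $\rho$ on the other quadruples, so it lies in $\mathcal A$. It also agrees with $\rho$ on $S$, so $\sigma=\rho$. By Lemma 3, a component with center $\rho$ therefore survives the map $T_Q^{\pm}$ of sign $\chi_Q(\rho)$, and no other component cancels its image. The same holds for $\rho'$ with the opposite sign.

Hence $T_Q^+f$ and $T_Q^-f$ are both nonzero. Their sizes sum to at most $|f|$. Replace $f$ by the smaller one, and repeat while possible. There are at most $\lambda$ repetitions, of total length at most $4\lambda$.

At the end, fix one center $\pi$ and let $\pi'$ be any other. A maximal disjoint family of quadruples on which their values of $\chi_Q$ differ covers at most $16\lambda$ items. At least five items lie outside it. On these items, $\mathrm{sg}_\pi(a,b)\,\mathrm{sg}_{\pi'}(a,b)$ takes the same value on any two disjoint pairs. Two overlapping pairs are both disjoint from a third pair, so this product is constant. Thus $\pi'$ or its reversal agrees with $\pi$ outside at most $16\lambda$ items. Rename the items so that $\pi$ is increasing. ∎

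## E Proof of Lemma 9

Put $G=\lfloor n^{2/3}\rfloor$. Since $K\le n^2$, we have $L=O(\log n)$ and $\ell=O(\sqrt n)$. The numerical inequalities below therefore hold for all large $n$, uniformly in $K$. In particular, at least $n/2$ items remain at every stage.

**Step 1: choosing an interval.** Let $I$ be an interval of item labels. Call $\pi$ *intact* on $I$ if it places the items of $I$ consecutively and in increasing order.

An $L$-aligned ranking has at most $3L$ pairs $(a,a+1)$ in which $a+1$ does not immediately follow $a$. Indeed, each displaced item belongs to at most two such pairs, and it separates at most one such pair of undisplaced items. So, among disjoint intervals, the ranking fails to be intact on at most $3L$.

Take a witness $(\rho,S)$ for the centers of $f$. There are at least $n^{1/3}/3$ disjoint intervals of $G$ labels that avoid $S$. On one of them, $I$, the number of components that are not intact is at most

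$$B=9L|f|\,n^{-1/3}.$$

From here on, $u$ denotes a list of length $\ell$ with entries in $I$. Let $j(u)$ be its distance to the increasing ranking of $I$. By (F1), $j(u)$ takes all values from $0$ to $J=D(G,\ell)$.

If $\pi$ is intact on $I$ and places $m$ items before $I$, then $d(u,\pi)=\ell m+j(u)$. Moreover, $\pi\setminus u$ does not depend on $u$ after renumbering. So $\partial_u(\pi,\phi)$ depends only on $j(u)$.

**Step 2: making $\partial_uf$ depend only on $j(u)$.** Suppose $j(u)=j(u')$ but $\partial_uf\ne\partial_{u'}f$. The intact components cancel in $\partial_uf-\partial_{u'}f$. This probe is therefore nonzero and has at most $2B\le|f|\,n^{-1/4}$ components. Replace $f$ by it and return to Step 1. Since initially $|f|\le n^2$, this happens at most eight times.

We may thus assume that $\partial_uf=H_{j(u)}$ for signed mixtures $H_0,\dots,H_J$. Each $H_j$ is nonzero, because $I$ avoids $S$ and so nothing cancels the image of a component with center $\rho$.

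**Step 3: the form of $H_j$.** Let $z$ be a component on the remaining items, with dispersion $\phi$, and let $H_j(z)$ be its coefficient in $H_j$. We claim that

$$H_j(z)=\phi^j\,\theta_z(j)\qquad(0\le j\le J) \tag{2}$$

for a polynomial $\theta_z$ of degree at most $L$.

Fix $0\le j\le J-L-1$. There is a list $u$ with $j(u)=j$ and $u_i<u_{i+1}$ for $i=1,3,\dots,2L+1$. To see this, use (F1). Under the constraint $V_i\le V_{i+1}$, the sum $V_i+V_{i+1}$ takes every value from $0$ to $2(G-i-1)$, which is one less than its unconstrained maximum.

For a subset $U$ of these $L+1$ pairs of entries, let $u^U$ be $u$ with the pairs in $U$ exchanged. Then $j(u^U)=j+|U|$, and all these lists delete the same items. For an $L$-aligned $\pi$, (F3) gives

$$\sum_U(-\phi)^{L+1-|U|}P_{\pi,\phi}(u^U)=P_{\pi,\phi}(u)\prod_{i=1,3,\dots,2L+1}\big(\phi^{\mathrm{sg}_\pi(u_i,u_{i+1})}-\phi\big)=0,$$

because some pair contains no displaced item. Sum this identity, with the coefficients of $f$, over the components that $\partial_u$ sends to multiples of $z$. The result says that the difference of order $L+1$ of the sequence $\phi^{-j}H_j(z)$ vanishes at $j$. This proves (2).

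**Step 4: few dispersions have a nonconstant $\theta_z$.** Let $e_\phi$ be the largest degree of a nonzero $\theta_z$ with dispersion $\phi$, and let $\Phi$ be the set of dispersions with $e_\phi\ge1$.

Fix $a,a+1\in I$, and suppose that every component of $f$ with dispersion $\phi$ places $a$ before $a+1$. Take a list $u$ that begins with $a,a+1$, and exchange these two entries. By (F3), $H_{j(u)+1}(z)=\phi H_{j(u)}(z)$ for every $z$ with dispersion $\phi$. As the rest of $u$ varies, $j(u)$ takes at least $G-2\ge L$ values. The polynomial $\theta_z(j+1)-\theta_z(j)$ has degree less than $L$, so it vanishes identically. Hence $\phi\notin\Phi$.

Now take $\lfloor G/2\rfloor$ disjoint pairs $(a,a+1)$ in $I$. For each $\phi\in\Phi$, each pair is inverted by some component with dispersion $\phi$. A component inverts at most $L$ of the pairs, and an intact component inverts none. Therefore $|\Phi|\lfloor G/2\rfloor\le LB$, which gives $|\Phi|\le27L^2K/n$.

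The polynomial $R(x)=\prod_{\phi\in\Phi}(x-\phi)^{e_\phi}$ thus has degree at most $27L^3K/n$, and

$$J\ \ge\ \tfrac12\ell n^{2/3}\ \ge\ n^{2/3}+\tfrac12Kn^{-5/6}\ \ge\ \sqrt n+\deg R. \tag{3}$$

**Step 5: constructing $h$.** For a polynomial $r(x)=\sum_jr_jx^j$ of degree at most $J$, write $H[r]=\sum_jr_jH_j$. This is a probe of the original $f$, of a fixed length $\ell'\le9\ell$. Define $h=H[R]$.

Extend (2) to all integers $j$, and let $x$ act on sequences by the shift $j\mapsto j+1$. On a sequence $\phi^j\theta(j)$, a factor $x-\phi'$ with $\phi'\ne\phi$ preserves the degree of $\theta$. The factor $x-\phi$ lowers a positive degree by exactly one, and it annihilates the sequence if $\theta$ is constant.

Consequently $R$ turns each sequence (2) into $\phi^jh(z)$, and $h(z)\ne0$ whenever $\theta_z$ is nonzero of degree $e_\phi$. Such a $z$ exists because $H_0\ne0$, so $h\ne0$. By (3), $q\cdot h=H[qR]$ for every $q$ of degree at most $\sqrt n$.

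Finally, a nonzero $\theta_z$ cannot vanish at all of $0,\dots,L$. So every component of $h$ occurs in one of $H_0,\dots,H_L$, and $|h|\le(L+1)K$. No step creates a new dispersion. ∎

## F Proof of Theorem 10

Since $D(n,t)\le n^2/2$, the hypothesis forces $K\le n^2$ and $n\ge2C$. For large $C$, Lemmas 8 and 9 therefore apply in succession.

Suppose $f\ne0$ is $t$-null and $|f|\le K$. Apply the two lemmas to obtain $h$, using a total length $\ell_1\le4\lambda+9\ell$. Take a witness $(\rho,S)$ for the centers of $h$, and put $s=|S|$. Then $s\le2\log_2((L+1)K)=O(\log K)$, so $s^4\le\sqrt n$.

Put $\ell_2=\ell_1+s$. For large $C$ we have $\ell_2\le C(\log_2K+Kn^{-3/2})$. Since $D(n,\ell_2)\le n\ell_2$, the hypothesis gives $t>\ell_2$ and

$$D(n-\ell_2,\,t-\ell_2)=D(n,t)-D(n,\ell_2)\ge K. \tag{4}$$

Let $\tau$ be a ranking of $S$, and let $w$ be a list of $t-\ell_2$ other items. For every center $\pi$ of $h$,

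$$d(\tau w,\pi)=X(\pi)+d(\tau,\pi|_S)+d(w,\pi\setminus S),$$

where $X(\pi)$ counts the pairs $a\in S$, $b\notin S$ with $b$ before $a$.

Take the polynomials $\gamma_\tau$ of Lemma 5 for $\rho|_S$. By Lemmas 9 and 2, each $\gamma_\tau\cdot h$ is $(t-\ell_1)$-null. Evaluate it at $\tau w$ and sum over $\tau$. Lemma 5 removes every center other than $\rho$, which leaves

$$0=\sum_\phi\frac{h(\rho,\phi)\,W_s(\phi)\,\phi^{X(\rho)}}{Z_{n-\ell_1,\,t-\ell_1}(\phi)}\ \phi^{\,d(w,\rho\setminus S)}.$$

The sum involves at most $K$ distinct dispersions. By (4) and (F1), the last exponent takes all the values $0,\dots,K-1$ as $w$ varies. The Vandermonde determinant then forces every fraction to vanish.

But $W_s(\phi)\ne0$ for positive $\phi\ne1$, and $h(\rho,\phi)\ne0$ for some $\phi$. This is a contradiction. ∎

## G Proof of Corollary 11

The lower bound is Theorem 6. For the upper bound, $D(n,\lfloor0.6n\rfloor)=0.42n^2-O(n)\ge2k$, so $t_c\le0.6n$. Put

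$$y=3\big\lceil1+C\log_2(2k)+2Ckn^{-3/2}\big\rceil=O(\sqrt n).$$

Then $t_c+y\le2n/3$, so each of the $y$ further terms in $D(n,t_c+y)$ is at least $n/3$. Thus $D(n,t_c+y)\ge2k-1+yn/3$, and Theorem 10 applies with $K=2k$.

The inequalities $tn/2\le D(n,t)\le tn$ give $(2k-1)/n\le t_c\le\lceil4k/n\rceil$. This yields the order of $t^*$. Solving $D(n,t)=2k-1$ gives $t_c=n-\sqrt{n^2-4k}+O(1)$. If $k/(n\log n)\to\infty$, then $y=o(t_c)$, which proves the last claim. ∎

## H Proof of Lemma 12

Reserve a set $S_0$ of at most $2(K-1)$ items on which distinct centers have distinct restrictions. To find it, repeatedly add a pair that distinguishes two centers not yet distinguished. We keep the original item labels throughout this proof.

**First stage.** Suppose a quadruple of unused items outside $S_0$ has $\chi_Q$ nonconstant on the surviving components. Apply whichever of $T_Q^\pm$ keeps fewer of them, and repeat while possible. After $m$ steps, between $1$ and $K/2^m$ components survive. They remain distinct because $S_0$ is untouched.

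Let $Y$ be the set of unused items outside $S_0$ when the stage ends. As in Appendix D, the surviving centers agree on $Y$ up to reversal. Choose their names so that they agree exactly.

Over all survivors, the items of $S_0$ occupy at most $2K(K-1)$ gaps of this common order. They cut $Y$ into at most $2K(K-1)+1$ runs. Since $n\ge2K^3$,

$$|Y|\ge n-2(K-1)-4\lambda>(K-1)\big(2K(K-1)+1\big).$$

So there are items $a_0,\dots,a_{K-1}$ that are consecutive, in this order, in every survivor.

**Second stage.** Choose a surviving dispersion $\phi_*$. The survivors with this dispersion have distinct restrictions to $S_0$. Take a witness $(\rho,S)$ for these restrictions, so that $S\subseteq S_0$ and $s=|S|\le2(\lambda-m)$. Let $z$ be the corresponding component. Apply $\sum_\tau\gamma_\tau(\phi_*)\partial_\tau$, with the polynomials of Lemma 5 for $\rho|_S$. This annihilates every other survivor with dispersion $\phi_*$.

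**Third stage.** Let $q(x)=\sum_jq_jx^j$ be the product of $x-\phi$ over the other surviving dispersions. Its degree is less than $K$. Give weight $q_j$ to the choice of $a_j$ as the next entry. A survivor with dispersion $\phi$ acquires the factor $q(\phi)$.

Let $g$ be the product of the coefficients of all the stages, and let $T$ consist of the items they involve. The length is $4m+s+1\le4\lambda+1$, and $|T|\le4\lambda+K$.

Each stage before the third deletes a fixed set of items. In every survivor, the position of an item $b\notin T$ does not depend on which $a_j$ is deleted. By (F2), the sums in parts 1 and 2 therefore factor over the stages. This proves part 1 and the claim about $\beta_b$.

For $z$, the sum $\sum_ug(u)P_z(u)$ is the product of

- the probability of one list of length $t_0$,
- $m$ factors of the form $1-\phi_*^{\pm2}$, and
- $W_s(\phi_*)\,q(\phi_*)$.

It is nonzero. Normalizing $g$, and changing its sign if necessary, proves part 2.

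For part 3, $p$-visibility implies $p\le1/n$ and places the dispersions of both names in $[p,1/p]$. Deleting items preserves $p$-visibility, so each list of length $t_0$ has probability at least $p^{t_0}$. Each factor $1-\phi_*^e$ with $e$ a nonzero integer, and each factor of $q(\phi_*)$, has absolute value at least $\Delta$. The number of factors is bounded in terms of $K$. Before normalization, $\sum_u|g(u)|\le p^{-O_K(1)}$. Together these bounds give $\alpha\ge(p\Delta)^A$. ∎

## I Proof of Theorem 14

Halve $p$ and $\epsilon$, so that the true mixture is $(2p,2\epsilon)$-regular. Let $P$ be its top-$t$ distribution, and let $\|\cdot\|$ be the $\ell_1$ norm on lists of length $t$. Values on shorter lists are obtained by marginalization. Recall that $n\le1/p$.

**Stability.** Consider at most $2k$ components that satisfy the hypotheses of Lemma 12(3). Order them by repeatedly applying that lemma and removing the selected member. The $i$-th function $g$ then annihilates all later members. For any real coefficients $c_i$,

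$$(p\Delta)^A|c_i|\le\Big\|\sum_jc_jP_j\Big\|+\sum_{j<i}|c_j|.$$

Induction on $i$ gives, after enlarging $A=A(k)$,

$$\Big\|\sum_jc_jP_j\Big\|\ge(p\Delta)^A\max_j|c_j|. \tag{5}$$

Also, $|\partial_\phi\log P_{\pi,\phi}(u)|\le D(n,t)/\phi\le p^{-3}$ for $\phi\ge p$. Hence, in this range,

$$\|P_{\pi,\phi}-P_{\pi,\phi'}\|\le p^{-3}|\phi-\phi'|. \tag{6}$$

**Rounding dispersions.** Put $\Delta_0=\epsilon$, $\Delta_{i+1}=(p\Delta_i)^{A+10}$, and $\xi=\Delta_{2k^2}$. Then $\xi\ge(p\epsilon)^{O_k(1)}$.

A set of at most $2k$ dispersions has fewer than $2k^2$ pairwise gaps. So, for some $i<2k^2$, no gap lies in $(\Delta_{i+1},\Delta_i]$. Being within $\Delta_{i+1}$ is then an equivalence relation on the set. *Rounding* replaces each dispersion by a fixed member of its class. It moves each one by at most $\Delta_{i+1}$ and leaves distinct values more than $\Delta_i$ apart.

**Close distributions have close parameters.** Suppose two $(p,\epsilon)$-regular mixtures with at most $k$ components are within $\xi$ in norm. Round their dispersions jointly. By (5) and (6), every coefficient of the rounded difference has absolute value at most

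$$3p^{-3}\Delta_{i+1}(p\Delta_i)^{-A}<\epsilon.$$

Rounding does not merge two components of the same mixture, and all weights are at least $\epsilon$. So each component of either mixture merges with exactly one component of the other. The matched components have equal centers, and their weights and dispersions differ by less than $\epsilon$.

**The algorithm.** Draw $O\big((n^t+\log(2/\delta))/\xi^2\big)$ lists. With probability at least $1-\delta$, their empirical distribution satisfies $\|\hat P-P\|\le\xi/4$. By the preceding paragraph, it suffices to find a $(p,\epsilon)$-regular mixture within $\xi/2$ of $\hat P$.

Enumerate the number of components, and enumerate their weights and dispersions, in every order, over a net of size $(p\xi)^{-O(k)}$. By (6), some choice paired with the true centers is $(p,\epsilon)$-regular and satisfies $\sum_j\|w_jP_j-w'_jP'_j\|\le\xi/4$.

For each choice, generate centers one at a time. Let $r$ be $\hat P$ minus the weighted components generated so far. Branch over:

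1. all sets $T$ and lengths $t_0$ allowed by Lemma 12 for $K=k$;
2. all functions $g$ in a $\xi/4$-net of the corresponding $\ell_1$ unit ball;
3. all ways to insert the items of $T$ into the ranking that sorts the items $b\notin T$ by decreasing score $\sum_ug(u)\,r(ub)$.

Here $t_0+1\le t$, and the dimension of the ball is bounded in terms of $k$. The search has depth at most $k$ and takes $(p\epsilon)^{-O_k(1)}$ operations. Return any completed candidate that is $(p,\epsilon)$-regular and within $\xi/2$ of $\hat P$.

It remains to show that some branch finds all the true centers. Take the good choice of weights and dispersions, and suppose that the centers generated so far are correct. Round the dispersions of the remaining true components, at some scale $i$. Apply Lemma 12 to them, and take the net point nearest to the resulting $g$.

If the selected component has weight $w$, the score of each $b\notin T$ is within $2p^{-3}\Delta_{i+1}$ of $w\alpha\beta_b$. Along the center of that component, the probabilities $\beta_b$ decrease by at least $p\epsilon$ at each step. The numbers $w\alpha\beta_b$ therefore have gaps of at least

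$$\epsilon\,(p\Delta_i)^A\,p\epsilon\ \ge\ (p\Delta_i)^{A+2}\ >\ 4p^{-3}\Delta_{i+1}.$$

So sorting recovers that center outside $T$, and one of the insertions recovers it entirely. By induction, some branch produces the true centers with the good weights and dispersions. That candidate is within $\xi/2$ of $\hat P$. ∎
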